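\documentclass[aps,onecolumn,notitlepage,nofootinbib,prx,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}

\begin{document}

\title{Sample-optimal single-copy stabilizer learning\\ needs linearly many rounds of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning an $n$-qubit stabilizer state from single-copy measurements takes $\Theta(n^2)$ copies without adaptivity. Bittel, Eisert, Gong, Mele and Schatzki recently reduced this to $\Theta(n)$ copies, using $\Theta(n)$ sequential rounds of classical feedback. We prove that this many rounds are necessary. A protocol with $R\le cn$ rounds of arbitrary single-copy measurements and unlimited classical computation needs $\Omega(n\log\log(n/R))$ copies, so the round complexity of sample-optimal learning is $\Theta(n)$. For Clifford measurements we also prove a lower bound of $n^2/(2^{O(R)}\log n)$ copies, so that $o(\log n)$ rounds do not improve the non-adaptive exponent. Conversely, $O(n^2/R)$ copies suffice for every $R\le n$. The lower bounds hold already for quadratic phase states. They rest on a method for controlling the posterior of an adaptive experiment through global hypercontractivity on spaces of matrices.
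\end{abstract}
\maketitle

\section{Introduction}

An $n$-qubit stabilizer state is specified by $\Theta(n^2)$ bits, and $\Theta(n)$ copies are necessary and sufficient to recover them. Bell sampling achieves this with joint measurements on pairs of copies~\cite{Mon17}, and fully collective measurements need only $n+O(1)$ copies~\cite{CCLW26}. If the copies are measured separately in bases fixed beforehand, the cost rises to $\Omega(n^2)$~\cite{ABDY23,AS26}. Bittel, Eisert, Gong, Mele and Schatzki~\cite{BEGMS26} discovered that classical feedback removes this overhead: $4n+O(\sqrt n)$ adaptively chosen single-copy Clifford measurements are enough.

Their protocol reconsiders its basis after every second copy. It therefore runs in about $2n$ sequential rounds, each of which must wait for the outcomes of the previous one. Bell samples, in contrast, can all be collected in parallel. To know what it costs to replace quantum memory by feedback, one has to answer the following question:
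\begin{quote}
\emph{How many rounds of adaptivity does sample-optimal single-copy stabilizer learning require?}
\end{quote}
To our knowledge, no superlinear lower bound on the number of copies was known even for two rounds.

We show that the answer is $\Theta(n)$. An $R$-round protocol with $R\le cn$ needs $\Omega(n\log\log(n/R))$ copies, whatever POVMs it applies to the individual copies (Theorem~\ref{thm:main}). Thus a learner with $O(n)$ copies can measure only a constant number of them per round on average. The protocol of Ref.~\cite{BEGMS26} is optimal up to constants in both resources at once.

For Clifford measurements and few rounds we prove a much larger bound, $n^2/(2^{O(R)}\log n)$ (Theorem~\ref{thm:clifford}). Up to a logarithm, the quadratic lower bound of Ref.~\cite{ABDY23} therefore survives any constant number of rounds of such measurements. In the other direction, parallel truncated runs of the protocol of Ref.~\cite{BEGMS26} give an $R$-round learner with $O(n^2/R)$ copies (Theorem~\ref{thm:upper}). We do not determine the full tradeoff between these regimes.

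Our main proof follows a quantity that we call \emph{visibility}. Roughly, it is the expected number of stabilizers in the best list of $2^n$ Pauli operators that the learner can name. It limits how informative the next measurement can be. A measurement changes the posterior probability that a Pauli operator is a stabilizer in two ways. It may probe that operator directly, but it probes few stabilizers. It may also affect the operator through a coincidence in the random outcome, which we call a \emph{jump}. Jumps are what makes adaptive learning possible. However, they are so rare that operators which jump twice can be neglected. As a result, a round of $b$ measurements multiplies the visibility by only $\operatorname{poly}(b)$, whereas $b$ sequential measurements can multiply it by $2^{\Omega(b)}$.

Several ingredients come from earlier work. The hard ensemble is that of Refs.~\cite{ABDY23,AS26}, and likelihood ratios relative to the maximally mixed state are standard in single-copy lower bounds~\cite{BCL20,CCHL21}. The only external theorem in our lower bounds is the level-$d$ inequality of Evra, Kindler and Lifshitz~\cite{EKL24}, which builds on Refs.~\cite{KMS18,EKL23}. We also adapt the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW17}. Tracking a posterior by hypercontractivity is familiar from streaming lower bounds~\cite{KK19,FMW25}. Within quantum learning, adaptivity has been studied for general and Gaussian tomography~\cite{CHLLS23,CGYZ26}. The feed-forward hierarchy of Ref.~\cite{TS26} concerns a different resource, rounds of single-qubit measurements within one copy, which Theorem~\ref{thm:main} grants for free.

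\subsubsection{Conventions}
In each round, a protocol chooses a list of single-copy POVMs as a function of earlier outcomes and applies each to a fresh copy. The length of the list may also be adaptive, and $N$ bounds the total number of copies. We consider exact identification, which is implied by learning to trace distance $1/3$.

In average-case lower bounds we may assume that the protocol is deterministic and that its POVMs have rank one. Such a POVM is described by a distribution $\nu$ on (labelled) unit vectors $\phi$ with $\E_\nu\ket\phi\bra\phi=I/2^n$. On input $\ket\psi$, the outcome has density $2^n|\langle\phi|\psi\rangle|^2$ relative to $\nu$. For a whole protocol, $\E_\nu$ is the expectation over a run on maximally mixed inputs, and $\nu_t$ is the $t$-th POVM. We write $\langle P\rangle_\phi=\bra\phi P\ket\phi$.

Logarithms are binary. Throughout, $\gamma>0$ is a sufficiently small absolute constant and $n$ is sufficiently large. Constants hidden in $O(\cdot)$ do not depend on $\gamma$.

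\section{Linearly many rounds are necessary}
\label{sec:main}

Let $\Q_n$ be the space of functions $q(x)=x^TAx$ on $\F^n$, so that $|\Q_n|=2^{n(n+1)/2}$. The quadratic phase states $\ket q=2^{-n/2}\sum_x(-1)^{q(x)}\ket x$ are distinct stabilizer states.

An informal example shows the obstruction. Suppose that the bilinear form $B(x,y)=q(x+y)+q(x)+q(y)$ is known on a subspace $V$. One measurement then reveals $q$ on a random coset of $V$, up to a constant. Two measurements reveal $B(V,y)$ for a random $y$, so $B$ becomes known on a space of one more dimension. A round of $b$ measurements supplies $b-1$ new directions $y_i$. But it says nothing about the values $B(y_i,y_j)$, so only one of the directions can be adjoined. The next theorem shows that no choice of measurements avoids this inefficiency.

\begin{theorem}[Main theorem]
\label{thm:main}
There is an absolute constant $c>0$ with the following property. If $1\le R\le cn$, every $R$-round single-copy protocol that identifies $\ket q$, for uniformly random $q\in\Q_n$, with probability at least $1/3$ uses
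\[
N\ge c\,n\log\log(n/R)
\]
copies. Consequently, for every fixed $A>4$, the minimum number of rounds needed to learn stabilizer states with probability $2/3$ from $An$ single-copy measurements is $\Theta(n)$.
\end{theorem}

We first need a language for partial knowledge of $q$. The stabilizers of $\ket q$ are the Pauli operators
\[
g_a(q):\ket x\mapsto(-1)^{q(x)+q(x+a)}\ket{x+a},\qquad a\in\F^n .
\]
A \emph{cell} with \emph{direction} $V\le\F^n$ is a set
\[
W=\{q:\ g_a(q)=g_a(q_0)\text{ for all }a\in V\},
\]
and its \emph{order} is $d=\dim V$. There are at most $4^{nd}$ cells of order $d$, and at most $2^{nd}$ of them contain a given $q$. We write $\E_W$ for the uniform average over $W$, and $\E f$ for the average of $f$ over $\Q_n$. A cell of order one has measure $2^{-n}$, and we identify it with the signed Pauli operator $g$ that it fixes.

If $\pi:\F^n\to\F^{n-d}$ has kernel $V$, then $W=\{q_0+q'\circ\pi:q'\in\Q_{n-d}\}$. The isometry
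\begin{equation}
\label{eq:isometry}
J_W\ket y=2^{-d/2}\sum_{x:\,\pi x=y}(-1)^{q_0(x)}\ket x
\end{equation}
maps $\ket{q'}$ to $\ket{q_0+q'\circ\pi}$. So a cell is a copy of the same learning problem on $n-d$ qubits. Its subcells of order $d+j$, which we say have \emph{relative order} $j$, correspond to the cells of order $j$ in $\Q_{n-d}$. In particular, if $q$ is uniform in $W$ and $a\notin V$, then $g_a(q)$ is uniform on $2^{n-d}$ values.

The likelihood of an outcome $\phi$ is $L_\phi(q)=2^n|\langle\phi|q\rangle|^2$. We set
\begin{equation}
\label{eq:LW}
L_\phi(W)=\E_WL_\phi=\sum_{a\in V}\langle g_a\rangle_\phi\le2^d,
\end{equation}
and write $L_t$ for the likelihood of the $t$-th outcome. A \emph{test} is a function $w$ from Pauli operators modulo sign to $[0,1]$ with $\sum_Pw(P)\le2^n$. Every POVM gives a test, $w(P)=\E_\nu\langle P\rangle_\phi^2$. The \emph{visibility} of a function $f\ge0$ on $\Q_n$ is
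\[
\lambda(f)=\max_{w\text{ a test}}\ \E_q\Big[f(q)\sum_{a\in\F^n}w(g_a(q))\Big].
\]
For $s\ge1$, call $f$ \emph{$s$-tame} if $0\le f\le2^{s^2}$ and $\E_Wf\le2^s$ for every cell of order at most four. Tameness of a function on a cell is defined through the identification with $\Q_{n-d}$. The following estimates are proved in Appendix~\ref{app:fourier}.

\begin{lemma}[One measurement]
\label{lem:one}
Let $\nu$ be any POVM and let $s\ge1$.
\begin{enumerate}[(a)]
\item Let $f$ be $s$-tame on a cell $W$ of order $d$, and put $e(\phi)=\E_W[fL_\phi]-L_\phi(W)\E_Wf$. Then $\E_\nu[e^2/L_\phi(W)]\le2^{-(n-d)+O(s)}$, with $0/0=0$.
\item If $f$ is $s$-tame, then $\E_\nu\E[fL_\phi^2]\le\lambda(f)+2^{-n/2+O(s)}$.
\item If $f$ is $s$-tame, then $\sum_g(\E_gf-\E f)^2\le2^{n+O(s)}$, where $g$ runs over the cells of order one.
\item If $0\le f\le2^{s^2}$ and $\E f=1$, then $\lambda(f)\le2^{O(s)}$.
\end{enumerate}
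\end{lemma}

By part (a), an outcome almost always multiplies the weight of $W$ by essentially $L_\phi(W)$, the factor due to probing the stabilizers fixed by $W$. The next lemma bounds the cumulative effect of the exceptions on all cells containing the input. It holds for fully adaptive protocols and is used in both lower bounds.

\begin{lemma}[Cumulative effect of jumps]
\label{lem:jumps}
Consider a protocol with $T\le n^2$ measurements, and let $1\le\ell\le\gamma n$. Suppose that, for each cell $W$, the first $t$ outcomes determine a function $F_t^W:W\to[0,2^{\gamma^2n^2}]$ and, if $t\ge1$, a positive number $D_t(W)\ge L_t(W)$. Assume that:
\begin{enumerate}[(i)]
\item $\E_WF_0^W\le1$;
\item if $W'\subset W$ has relative order one, then $F_t^W\le2^{2\gamma n}F_t^{W'}$ on $W'$, and $D_t(W)\le D_t(W')$;
\item $F_t^W(q)\le F_{t-1}^W(q)\,\dfrac{L_t(q)}{D_t(W)}\,\one[L_t(q)\le2^\ell D_t(W)]$.
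\end{enumerate}
Then on every input $\ket q$, with probability at least $1-2^{-n}$,
\[
\E_WF_t^W\le2^{40\ell(d+1)}
\]
holds for all $t\le T$ and all cells $W\ni q$ of order $d\le n/4$ with $F_t^W(q)>0$.
\end{lemma}

\begin{proof}
Write $Y_t(W)=\E_WF_t^W$, and set $p=n/(20\ell)$, $\eta=2^{-0.1n}$ and $\zeta=2^{-61\gamma np}$. Then $p\ge1$ and $\zeta\le2^{-3n-\gamma np}$. Fix $W\ni q$ of order at most $n/4$. For a subcell $W'$, let $j(W')$ be its order relative to $W$. Define
\[
\Phi_t=1+\sum_{j(W')\le\gamma n}\zeta^{j(W')}Y_t(W')^p,
\qquad
H_t(W')^p=1+\sum_{\substack{W''\subseteq W'\\ j(W'')\le j(W')+4}}\zeta^{j(W'')-j(W')}Y_t(W'')^p .
\]
There are at most $4^{nj}$ subcells of relative order $j$, so (i) gives $\Phi_0\le3$. If $j>\gamma n$, then $\zeta^jY_t^p\le\zeta^j2^{\gamma^2n^2p}\le2^{-3nj}$, so all such terms together sum to at most one. Each $W''$ occurs in $H_t(W')$ for at most $2^{4j(W'')}$ cells $W'\subseteq W$. Hence
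\begin{equation}
\label{eq:Hsum}
\sum_{j(W')\le\gamma n}\zeta^{j(W')}H_t(W')^p\le2^{5\gamma n}\Phi_t .
\end{equation}

Fix the first $t-1$ outcomes and a cell $W'$ with $j(W')\le\gamma n$. Abbreviate $H=H_{t-1}(W')$ and $D=D_t(W')$, and note that $H\ge\max\{1,Y_{t-1}(W')\}$. By (ii), the function $F_{t-1}^{W'}/H$ has average at most $2^{4\cdot63\gamma n}$ on every subcell of $W'$ of relative order at most four. It is therefore $O(\gamma n)$-tame. The order of $W'$ is at most $0.3n$, so Lemma~\ref{lem:one}(a) shows that the error $e$ associated with $F_{t-1}^{W'}$ obeys
\[
\E_{\nu_t}[e^2/D]\le2^{-0.6n}H^2 .
\]
Say that $W'$ jumps if $|e|>\eta HD$. Then $\E_{\nu_t}[D\,\one[\text{jump}]]\le2^{-0.4n}$. If $F_t^W(q)>0$, then (ii) and (iii) imply $L_t(q)\le2^\ell D$. So on input $\ket q$, the probability that $W'$ jumps and $F_t^W(q)>0$ is at most $2^{\ell-0.4n}$.

By (iii), $Y_t(W')$ is at most both $Y_{t-1}(W')+|e|/D$ and $2^\ell Y_{t-1}(W')$. Since $2^{\ell p}=2^{0.05n}$,
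\[
Y_t(W')^p\le Y_{t-1}(W')^p+H^p\big(2p\eta+2^{0.05n}\one[\text{jump}]\big).
\]
Summing with Eq.~\eqref{eq:Hsum}, we find that the expectation of $\Phi_t\one[F_t^W(q)>0]$ on input $\ket q$ grows by a factor of at most $1+2^{-0.05n}$ per measurement. It thus stays below $4$. By Markov's inequality, the probability that $F_t^W(q)>0$ and $Y_t(W)^p>2^{2n(d+1)}$ is at most $4\cdot2^{-2n(d+1)}$. A union bound over $t$ and $W\ni q$ finishes the proof, because $2n/p=40\ell$.
\end{proof}

We now come to the step where rounds matter. A protocol works in \emph{batches of size $b$} if each of its rounds has exactly $b$ measurements.

\begin{lemma}[A batch of size $b$ gains $O(\log b)$ bits of likelihood]
\label{lem:phase}
Let $q$ be drawn from a density $f$ on $\Q_n$ with $\E f=1$ and $f\le2^{s^2}$, where $s\ge1$. Suppose that $\E_Wf\le2^{\gamma nd}$ for every cell $W$ of every order $d$. Perform $T\le\gamma n$ measurements in batches of size $b\ge2$, and put
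\[
\ell=C_1\Big(s+\frac Tb\log b+\log n\Big),
\]
where $C_1$ is a sufficiently large absolute constant. If $\ell\le\gamma n/2$, then with probability at least $1-2/n$ we have $L_t(q)\le2^\ell$ for all $t\le T$.
\end{lemma}

\begin{proof}
\emph{Keeping the posterior tame.} Let $P_t=f\prod_{i\le t}L_i\one[L_i\le2^\ell]$, so that $P_t\le2^{s^2+T\ell}\le2^{\gamma^2n^2}$. For $W$ of order $d$, the choices $F_t^W=2^{-(\gamma n+t)d}P_t$ and $D_t(W)=2^d$ satisfy the hypotheses of Lemma~\ref{lem:jumps}.

Discard $q$ at time $t$ if $P_t(q)>0$ and $q$ lies in a cell $W$ of order at most five with $\E_WP_t>2^{130\gamma n}$. By that lemma, the input is ever discarded with probability at most $2^{-n}$. Let $A_t$ indicate the set of $q$ not discarded up to and including time $t$; note that $A_0=1$. For every transcript, $A_tP_t$ has average at most $2^{130\gamma n}$ on each cell of order at most five. Hence any function $0\le G\le A_tP_t$ is $O(\gamma n)$-tame, and so is its restriction to any cell of order one.

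\emph{One batch.} Fix the transcript up to a time $\tau$ at which a batch begins. Let $0\le G\le A_\tau P_\tau$ and $1\le\Lambda\le2^\ell$, and set
\[
G_t=GA_t\prod_{\tau<i\le t}L_i\one[L_i\le\Lambda].
\]
We claim that
\begin{equation}
\label{eq:batch}
\E_\nu\lambda(G_{\tau+b})\le10b^2\big(\lambda(G)+\Lambda\,\E G\big)+2^{-0.03n}.
\end{equation}
For a cell $g$ of order one, let $y_t(g)=\E_gG_t$ and $X_t=\langle g\rangle_{\phi_t}$, so that $L_t(g)=1+X_t$. Separating the term $a=0$ in the definition of visibility gives
\begin{equation}
\label{eq:lambdasplit}
\lambda(G_t)\le\E G_t+\max_w2^{-n}\sum_gw(g)y_t(g),
\end{equation}
and $\E_\nu\E G_t\le\E G$. By Lemma~\ref{lem:one}(a),
\[
y_t\le(1+X_t)y_{t-1}+|e_t|,\qquad y_t\le\Lambda y_{t-1},
\]
where $\E_{\nu_t}e_t^2\le2^{-0.95n}$ for every history.

Put $\eta=2^{-0.05n}$, and say that $g$ jumps at time $t$ if $|e_t|>\eta$. Given the past, this has $\nu$-probability at most $2^{-0.85n}$. Call $g$ \emph{loaded} if $y_\tau(g)>\E G+\eta$. By Lemma~\ref{lem:one}(c), at most $2^{1.15n}$ cells are loaded. The expected number of cells that jump twice in this batch, or are loaded and jump, is at most
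\[
4^nb^22^{-1.7n}+2^{1.15n}b\,2^{-0.85n}\le2b^22^{0.3n}.
\]
Each of them contributes at most $2^{-n+130\gamma n}$ to Eq.~\eqref{eq:lambdasplit}, for an expected total below $2^{-0.6n}$.

Every other cell either never jumps, or jumps once and is not loaded. Iterating the two recursions, it satisfies
\[
y_{\tau+b}(g)\le u(g)\sum_{i=0}^bM_i(g)+(b+1)2^b\Lambda\eta,
\qquad u(g)=y_\tau(g)+\Lambda\,\E G .
\]
Here $M_0$ is the product of the factors $1+X_t$ over the batch, and $M_i$ omits the $i$-th factor. The last term is at most $2^{-0.04n}$. Every test has $2^{-n}\sum_gw(g)\le2$, and therefore
\begin{equation}
\label{eq:utest}
2^{-n}\sum_gw(g)u(g)\le\lambda(G)+2\Lambda\,\E G .
\end{equation}

The POVMs of the batch are fixed at time $\tau$. Under $\nu$, the $X_t$ are thus independent and centered, and their variances $w_t(g)$ define fixed tests $w_t$. With $v=\sum_tw_t(g)$ we have $\E_\nu(M_i-2)_+\le2v$. For $v\ge1/2$ this follows from $\E_\nu M_i=1$. For $v<1/2$ it follows from $(M_i-2)_+\le(M_i-1)^2$ and $\operatorname{Var}M_i\le\exp(v)-1$.

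Now use $wuM_i\le2wu+u(M_i-2)_+$, and apply Eq.~\eqref{eq:utest} to $w$ and to each $w_t$. This yields
\[
\E_\nu\max_w2^{-n}\sum_gw(g)u(g)M_i(g)\le(2+2b)\big(\lambda(G)+2\Lambda\,\E G\big).
\]
Summing over the $b+1$ values of $i$ and collecting the other terms proves Eq.~\eqref{eq:batch}.

\emph{Many batches.} By Lemma~\ref{lem:one}(d), $\lambda(f)\le2^{j_0}$ for some $0\le j_0=O(s)$. Given $q$ and a transcript, define $k_r$ and $j_r$ recursively. Let $k_r$ be the least integer $k\ge0$ such that $L_t(q)\le2^{j_{r-1}+k}$ throughout batch $r$, and let $j_r=j_{r-1}+2k_r$. It suffices to show that $j_r$ stays at most $\ell$.

For a sequence $\mathbf k=(k_1,\dots,k_r)$, put $\alpha_{\mathbf k}=\prod_i(30b^22^{-k_i})$. If its value $j_r$ is at most $\ell$, let $G_{\mathbf k}$ be $A_{rb}P_{rb}$ times the indicator that $q$ produces $\mathbf k$. We show by induction that
\begin{equation}
\label{eq:branch}
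\E_\nu\E G_{\mathbf k}\le\alpha_{\mathbf k},\qquad
\E_\nu\lambda(G_{\mathbf k})\le2^{j_r}\alpha_{\mathbf k}.
\end{equation}
The first quantity is the true probability of producing $\mathbf k$ without being discarded. Both bounds hold for the empty sequence. Since $\alpha_{\mathbf k}\ge2^{-\ell}\ge2^{-0.03n}$, the additive errors below can be absorbed.

Consider appending a value $k$ to $\mathbf k$. If $k\ge1$, some $L_t(q)$ in batch $r+1$ exceeds $2^{j_r+k-1}$. Given $q$ and the first $r$ batches, the true mean of $L_t(q)$ is $\E_{\nu_t}L_\phi(q)^2$. By Markov's inequality and Lemma~\ref{lem:one}(b), the probability of producing $(\mathbf k,k)$ without being discarded is at most
\begin{equation}
\label{eq:mass}
b\,2^{1-j_r-k}\big(2^{j_r}\alpha_{\mathbf k}+2^{-0.4n}\big)\le\alpha_{(\mathbf k,k)}.
\end{equation}
For $k=0$ the bound $\alpha_{(\mathbf k,k)}$ is immediate. If $j_r+2k\le\ell$, then Eq.~\eqref{eq:batch} with $\Lambda=2^{j_r+k}$, and monotonicity of $\lambda$, give
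\[
\E_\nu\lambda(G_{(\mathbf k,k)})\le21b^22^{j_r+k}\alpha_{\mathbf k}\le2^{j_r+2k}\alpha_{(\mathbf k,k)}.
\]
This proves Eq.~\eqref{eq:branch}.

Equation~\eqref{eq:mass} also applies to the batch in which $j_r$ first exceeds $\ell$. At that point $\sum_ik_i>(\ell-j_0)/2$. So the probability that this happens to an undiscarded input is at most
\[
2^{-(\ell-j_0)/4}\sum_{r\le T/b}\Big(30b^2\sum_{k\ge0}2^{-k/2}\Big)^r
\le2^{1-(\ell-j_0)/4}(120b^2)^{T/b}\le\frac1n,
\]
by the choice of $C_1$.
\end{proof}

Lemma~\ref{lem:phase} covers only $\gamma n$ measurements. Over longer periods the learner can identify some stabilizers outright, and the posterior ceases to be tame. We handle this by periodically conditioning on a cell.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=\lfloor\sqrt{n/R}\rfloor$. Split each round into batches of size $b$, padding the last one. This adds at most $Rb\le n$ copies. Put $h=\gamma n/2$, and group the batches into phases of $T=b\lfloor h/b\rfloor\ge\gamma n/4$ measurements.

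For the analysis, an observer sees the transcript, receives hints about $q$ after each phase, and may abort. We maintain the following invariant. After $i$ phases without an abort, the observer's posterior is supported on a cell $W_i$ of order at most $n/2$. Its density $f_i$ relative to the uniform measure on $W_i$ satisfies
\begin{equation}
\label{eq:invariant}
f_i\le2^{\eps_in^2},\qquad \E_{W'}f_i\le2^{hj}\quad\text{for all }W'\subseteq W_i\text{ of relative order }j .
\end{equation}
Here $\eps_0=1/b$ and $\eps_{i+1}=C_2\sqrt{\eps_i}$, for a large absolute constant $C_2\ge2$. We continue as long as $\eps_{i+1}\le\eps_*$, where $\eps_*$ is a constant sufficiently small in terms of $\gamma$. Initially $W_0=\Q_n$ and $f_0=1$.

To carry out a phase, pull the measurements back through $J_{W_i}$ to a problem on $m\ge n/2$ qubits. Apply Lemma~\ref{lem:phase} to that problem with $s=\sqrt{\eps_i}\,n$. Since $\eps_i\ge1/b\ge n^{-1/2}$, its threshold is $\ell=O(\sqrt{\eps_i}\,n)\le\gamma m/2$. The first hint says whether all likelihoods of the reduced problem were at most $2^\ell$. If not, the observer aborts, which has probability at most $4/n$.

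Otherwise the posterior density is $P_T/\E P_T$, in the notation of that lemma. The observer also aborts if $\E P_T<2^{-n}$. This has probability $\E_\nu[\E P_T\,\one[\E P_T<2^{-n}]]\le2^{-n}$. The posterior density $f$ is now at most $2^\Delta$, where $\Delta=\eps_in^2+T\ell+n$. For large $C_2$ we have $\Delta+n\le\eps_{i+1}n^2$.

Next, partition $W_i$ greedily, as in Ref.~\cite{GPW17}. Let $f'$ be $f$ set to zero on the points removed so far. While $\E_{W_i}f'\ge2^{-n}$, choose a subcell $W'$ maximizing $2^{-hj}\E_{W'}f'$, where $j$ is its relative order. Remove its remaining points as one part. The maximum is at least $2^{-n}$, so
\[
j\le\frac{\Delta+n}h\le\frac{2\eps_{i+1}n}\gamma,
\qquad
\frac{f'}{\E_{W'}f'}\le2^{\Delta+n}.
\]
By maximality, the density $f'/\E_{W'}f'$ on $W'$ also satisfies the second condition in Eq.~\eqref{eq:invariant}. The second hint names the part containing $q$, and $W_{i+1}$ is the corresponding cell. The observer aborts if $q$ lies in no part, which has probability at most $2^{-n}$. The numbers $\eps_i$ at least double at each step, so the total order of $W_{i+1}$ is at most $4\eps_*n/\gamma\le n/2$. The invariant is restored.

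Since $\eps_i\le C_2^2b^{-2^{-i}}$, we can continue for $I=\lfloor\log\log b-C_3\rfloor$ phases, where $C_3$ is a constant. After these phases every $q$ has posterior probability at most $2^{\eps_*n^2-n^2/8}$, and the total probability of an abort is $O(I/n)=o(1)$. A protocol using at most $IT$ copies therefore succeeds with probability $o(1)$. It follows that $N+n>\gamma nI/4$, which gives the stated bound when $c$ is small enough.

In particular, $N\le An$ forces $R=\Omega(n)$. The matching upper bound is the protocol of Ref.~\cite{BEGMS26}, with $4n+O(\sqrt n)$ copies and $2n+O(\sqrt n)$ rounds.
\end{proof}

\section{Clifford measurements with few rounds}

We now consider protocols that apply a Clifford unitary to each copy and then measure in the computational basis, as in Ref.~\cite{BEGMS26}. Such a measurement probes a subgroup of the stabilizer group exactly and ignores the rest. This lets us treat a whole round at once, even when it has far more than $n$ measurements.

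\begin{theorem}[Nearly quadratic lower bound]
\label{thm:clifford}
There is an absolute constant $C$ such that, for $n\ge2$, every protocol with $R\ge1$ rounds of single-copy Clifford measurements that identifies a uniformly random $\ket q$ with probability at least $1/3$ uses
\[
N\ge\frac{n^2}{C^R\log n}
\]
copies.
\end{theorem}

We may assume $R\le N$. Splitting and padding the rounds into $2R$ batches of size $\lceil N/R\rceil$ uses at most $4N$ copies, so we may also assume that the round sizes are fixed.

Measurement $i$ diagonalizes a maximal commuting group $M_i$ of Pauli operators modulo phase. For the input $q$ and a subspace $V\le\F^n$, define
\[
U_i=\{a:\pm g_a(q)\in M_i\},\qquad r_i(V)=\dim U_i-\dim(U_i\cap V).
\]
Let $W\ni q$ be the cell with direction $V$. The function $a\mapsto\langle g_a\rangle_{\phi_i}$ is a character on $U_i$ and vanishes elsewhere. So Eq.~\eqref{eq:LW} gives $L_i(W)\in\{0,|U_i\cap V|\}$, and
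\begin{equation}
\label{eq:cliffordL}
L_i(q)=2^{r_i(V)}L_i(W)\qquad\text{whenever }L_i(q)>0 .
\end{equation}
Put $h=\gamma n$ and
\[
\rho_t(V)=\sum_{i\le t}r_i(V),\qquad
\sigma_t(V)=\min_{V'\supseteq V}\big[\rho_t(V')+h\dim(V'/V)\big].
\]
At time $t$, we call $V$ an \emph{$\ell$-cover} if $r_i(V)\le\ell$ for all $i\le t$. We call it \emph{closed} if $\sigma_t(V)=\rho_t(V)$, and \emph{spanned} if $V=\sum_{i\le t}(U_i\cap V)$. Whether $V$ is spanned depends on $q$ only through $W$.

Once the stabilizers indexed by an $\ell$-cover are given, each measurement yields at most $\ell$ further bits. We will construct a small cover round by round, using the following count.

\begin{lemma}[There are few closed covers]
\label{lem:count}
Let a round consist of the measurements $\tau+1,\dots,\tau'$. Suppose that $\log n\le\ell\le\gamma n$ and $N\ell\le\gamma^2n^2$. With probability at least $1-n^{-2}$, the following holds for every $d\le n/4$. At most $2^{45\ell(d+1)}$ subspaces of dimension $d$ are both closed $\ell$-covers at time $\tau$ and spanned at time $\tau'$.
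\end{lemma}

\begin{proof}
We first show that, for fixed $M_t$ and any cell $W$ of order $d$ and direction $V$,
\begin{equation}
\label{eq:newdir}
\E_W\big[2^{r_t(V)}-1\big]\le2 .
\end{equation}
Exactly $2^{n-d}|U_t\cap V|$ elements of $M_t$ commute with all $g_v$, $v\in V$. Each of them equals $\pm g_a(q)$ for some $a\notin V$ with probability at most $2\cdot2^{-(n-d)}$. Since $2^{r_t(V)}-1=|U_t\setminus V|/|U_t\cap V|$, Eq.~\eqref{eq:newdir} follows. Adding one dimension at a time and conditioning on the resulting cell, we find that the expected number of $j$-dimensional subspaces of $(U_t+V)/V$ is at most $2^j$.

Let $\mu(W)=|W|/|\Q_n|$, and define
\[
Z_t=\sum_{W\text{ spanned at time }t}\mu(W)\,(4N)^{-\operatorname{order}(W)}\prod_{i\le t}L_i(W),
\qquad Z_0=1 .
\]
A cell $W$ in this sum has a parent $W^-\supseteq W$ with direction $V^-=\sum_{i<t}(U_i\cap V)$. The parent is spanned at time $t-1$, and $L_i(W^-)=L_i(W)$ for $i<t$. Moreover $V\subseteq V^-+U_t$, so the children of relative order $j$ of a given parent have total measure at most $2^j\mu(W^-)$. The set of children is determined before outcome $t$, and $\E_{\nu_t}L_t(W)=1$. Therefore $\E_{\nu_t}Z_t\le Z_{t-1}\sum_{j\ge0}(2N)^{-j}$, and $\E_\nu Z_t\le2$ for all $t\le N$.

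Now apply Lemma~\ref{lem:jumps} with $D_t(W)=|U_t\cap V|$ and
\[
F_t^W(q)=2^{\sigma_t(V)}\,\one\big[L_i(q)>0\text{ and }r_i(V)\le\ell\text{ for all }i\le t\big].
\]
We have $F_0^W=1$ and $F_t^W\le2^{N\ell}$. Adding one dimension to $V$ lowers $\sigma_t$ by at most $h$ and increases no $r_i$, which gives (ii). Condition (iii) follows from $\sigma_t(V)\le\sigma_{t-1}(V)+r_t(V)$ and Eq.~\eqref{eq:cliffordL}. So, except with probability $2^{-n}$, every subspace being counted satisfies $\E_WF_\tau^W\le2^{40\ell(d+1)}$.

For a closed $\ell$-cover, Eq.~\eqref{eq:cliffordL} gives $\prod_{i\le\tau}L_i(q)=F_\tau^W(q)\prod_{i\le\tau}L_i(W)$. The expected number of counted subspaces that satisfy the preceding bound is thus at most
\[
2^{40\ell(d+1)}\,\E_\nu\sum_{\substack{W\text{ of order }d\\ \text{spanned at time }\tau'}}\mu(W)\prod_{i\le\tau}L_i(W).
\]
Here we used that the bases up to time $\tau'$ are determined by the first $\tau$ outcomes. For the same reason, extending the product to $i\le\tau'$ does not change the expectation. The expression is therefore at most $2^{40\ell(d+1)}\cdot2(4N)^d\le2^{42\ell(d+1)}$. Markov's inequality and a union bound over $d$ complete the proof.
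\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clifford}]
Since every $L_i\le2^n$, the success probability is at most $2^{nN}/|\Q_n|$, so $N\ge n/3$. Put
\[
m=\lceil N/h\rceil,\qquad\ell_j=800^j\lceil\log n\rceil,\qquad\kappa_j=200\ell_jm .
\]
Suppose, for a contradiction, that $N\ell_R\le\gamma^2n^2$. Then $\ell_R\le\gamma n$, $R\le\log n$, and $\kappa_R\le400\gamma n\le n/12$. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:count} holds in round $j+1$ with $\ell=\ell_j$, for every $j<R$. We claim that on this event there is, after each round $j$, a spanned $\ell_j$-cover of dimension at most $\kappa_j$. For $j=0$ take the zero subspace.

Let $K$ be such a cover at the time $\tau$ when round $j$ ends, and let the next round end at $\tau'$. Write $\ell=\ell_j$, $\theta=200\ell$ and $\kappa=\kappa_j=\theta m$. Enlarge $K$ greedily. Whenever some $i\le\tau'$ has $r_i\ge4\theta$ on the current space, add a $4\theta$-dimensional subspace of $U_i$ that meets the current space trivially. If this stops in fewer than $m$ steps, the result is a spanned $\ell_{j+1}$-cover of dimension at most $5\kappa\le\kappa_{j+1}$, as required.

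Otherwise, the first $m$ steps produce subspaces $E_1,\dots,E_m$ of dimension $4\theta$ whose sum is direct. Choose an ordered list of $\theta$ vectors from each $E_i$. There are $2^{4\theta\kappa}$ choices. For each choice, let $V_0$ be the span of $K$ and the chosen vectors, and let $V$ attain the minimum defining $\sigma_\tau(V_0)$. Then $V$ is a closed $\ell$-cover at time $\tau$, and
\[
\dim V\le2\kappa+\rho_\tau(V_0)/h\le2\kappa+N\ell/h\le3\kappa .
\]
Replacing $V$ by $V_0+\sum_{i\le\tau}(U_i\cap V)$ leaves $\rho_\tau$ unchanged, so by minimality these two spaces are equal. Hence $V$ is spanned at time $\tau'$.

A single $V$ arises from at most $2^{\theta\sum_i\dim(V\cap E_i)}\le2^{3\theta\kappa}$ choices. We have therefore found at least $2^{\theta\kappa}=2^{200\ell\kappa}$ subspaces of the kind counted in Lemma~\ref{lem:count}. That lemma allows only $\sum_{d\le3\kappa}2^{45\ell(d+1)}\le2^{180\ell\kappa+1}$. This contradiction proves the claim.

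So with probability $1-o(1)$, the input lies in a cell $W$ of order at most $n/12$ with $\prod_iL_i(q)\le2^{N\ell_R}\prod_iL_i(W)$. For each transcript the output is correct for only one $q$, and $\E_\nu\prod_iL_i(W)=1$ for each $W$. Summing over cells, the success probability is at most
\[
o(1)+\frac{2\cdot4^{n^2/12}\cdot2^{\gamma^2n^2}}{|\Q_n|}=o(1).
\]
Hence $N\ell_R>\gamma^2n^2$, which proves the theorem. Bounded $n$ is covered by increasing $C$.
\end{proof}

\section{Learning in a prescribed number of rounds}

For a Clifford basis, call a stabilizer of the input \emph{diagonal} if it is diagonal in that basis. We use one fact from the proof of the main theorem of Ref.~\cite{BEGMS26}. Its efficient basis update, which costs one round and two copies, never decreases the dimension of the space of diagonal stabilizers. It increases that dimension with probability at least $1/4$ unless it is already $n$.

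\begin{theorem}[Upper bound]
\label{thm:upper}
For $1\le R\le n$, an arbitrary $n$-qubit stabilizer state can be learned with probability at least $2/3$, in polynomial time, from $O(n^2/R)$ single-copy Clifford measurements in $R$ rounds.
\end{theorem}

\begin{proof}
Run $m=\lceil Cn/R\rceil$ independent trials in parallel, where $C$ is a large integer constant. Each trial starts from a uniformly random Clifford, makes $R-1$ updates, and measures $Cn$ copies in its final basis. These last outcomes are uniform on an affine subspace, and they span it except with probability $2^{n+1-Cn}$. In that case they determine the space $E$ of diagonal stabilizers, together with the signs.

The initial basis has a nontrivial diagonal stabilizer with probability $1-\prod_{i=1}^n(1+2^{-i})^{-1}\ge1/3$. A binomial variable with parameters $R-1$ and $1/4$ is at least $\lfloor(R-1)/4\rfloor$ with probability at least $1/2$. So $\dim E\ge R/4$ with probability at least $1/6$. With probability at least $0.9$, this holds in at least $m/12$ trials.

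The Cliffords fixing the input act on its stabilizer space as the full general linear group. Because the initial Clifford is uniform, the law of $E$ is invariant under this action, so $E$ is uniform given its dimension. Condition on dimensions for which $m/12$ trials are successful. The probability that some hyperplane of the stabilizer space contains every $E$ is then at most $2^n2^{-Rm/48}$, which is small for large $C$. Otherwise the recovered stabilizers generate the whole group. The number of copies is at most $m(2R+Cn)=O(n^2/R)$.
\end{proof}

\section{Conclusions and open questions}

Feedback can replace two-copy measurements in sample-optimal stabilizer learning, but only when it is used $\Omega(n)$ times. With $o(\log n)$ rounds of Clifford measurements, the cost remains $n^{2-o(1)}$. Three questions are left open.

\begin{itemize}
\item \emph{The full tradeoff.} We conjecture that Theorem~\ref{thm:upper} is tight for all $R\le n$. Our lower bounds do not exclude $n\operatorname{polylog}n$ copies in $\operatorname{polylog}n$ rounds. In Theorem~\ref{thm:main}, the loss comes from restarting the visibility bound with Lemma~\ref{lem:one}(d) after each phase.

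\item \emph{General measurements in few rounds.} Does Theorem~\ref{thm:clifford} hold for arbitrary POVMs? Lemma~\ref{lem:jumps} already applies to them. What is missing is a substitute for the subspaces $U_i$.

\item \emph{Rounds and memory together.} With $k$ qubits of quantum memory, non-adaptive learning takes $\Theta(n^2/k)$ copies~\cite{AS26}. Can $o(n)$ rounds and $o(n)$ memory qubits together achieve $O(n)$ copies?
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:one}}
\label{app:fourier}

For a function $f$ on $n\times n$ matrices over $\F$, let $\hat f(X)=\E_Af(A)(-1)^{\operatorname{tr}(XA)}$. Let $f^{=d}$ be the part of its Fourier expansion with $\operatorname{rank}X=d$. A \emph{$d$-restriction} is a coset of
\[
\{B:\ V'\subseteq\ker B,\ \operatorname{im}B\subseteq V''\},\qquad\dim V'+\operatorname{codim}V''=d .
\]
We use the following result~\cite[Theorem~1.14]{EKL24}. If a set $S$ of matrices has density at most $\epsilon$ in every $d$-restriction, and $p\ge4$ is a power of two, then
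\begin{equation}
\label{eq:EKL}
\|\one_S^{=d}\|_2^2\le2^{460d^2p}\,\E[\one_S]\,\epsilon^{1-2/p}.
\end{equation}

Regard an $s$-tame $f$ as a function of $A$ through $q(x)=x^TAx$. Given a $d$-restriction, put $V=V'+(V'')^\perp$, and let $\pi$ be a surjection with kernel $V$. The restriction is invariant under adding any matrix $\pi^TB'\pi$. On it, the law of $q$ is therefore a mixture of uniform measures on cells of order at most $d$.

For $d\le4$ and $1\le u\le2^{s^2}$, Markov's inequality now lets us apply Eq.~\eqref{eq:EKL} to $S=\{f>u\}$ with $\epsilon=2^s/u$. Taking $4s\le p<8s$ gives $\|\one_S^{=d}\|_2\le2^{O(s)}/u$. Since $f=\min(f,1)+\int_1^{2^{s^2}}\one[f>u]\,du$, the triangle inequality yields
\begin{equation}
\label{eq:level}
\sum_{\operatorname{rank}X\le4}\hat f(X)^2\le2^{O(s)}.
\end{equation}

Write $\chi_x(q)=(-1)^{q(x)}$, so that $\E[f\chi_{x_1}\cdots\chi_{x_j}]=\hat f(\sum_ix_ix_i^T)$. If $x_1,\dots,x_j$ are affinely independent and $j\le4$ is fixed, the matrix $\sum_ix_ix_i^T$ determines them up to $O(1)$ possibilities. Indeed, its diagonal is $\sum_ix_i$, so it determines $\sum_i\tilde x_i\tilde x_i^T$ with $\tilde x_i=(1,x_i)$, whose column space is the span of the $\tilde x_i$. In particular, the real symmetric matrix $M$ with zero diagonal and entries $M_{xy}=\E[f\chi_x\chi_y]$ for $x\ne y$ has Frobenius norm $\|M\|_F\le2^{O(s)}$.

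\emph{Part (a).} Form $M$ for $f$ viewed on $\Q_{n-d}$, and put $u=J_W^\dagger\phi$. Then $L_\phi(W)=2^d\|u\|^2$ and $e=2^d\bra uM\ket u$. Hence $e^2/L_\phi(W)\le2^d\|Mu\|^2$. Since $\E_\nu\ket u\bra u=I/2^n$, the expectation is at most $2^{d-n}\|M\|_F^2$.

\emph{Part (b).} Expand
\[
\E[fL_\phi^2]=\sum_{x,y,z,v}\bar\phi_x\phi_y\bar\phi_z\phi_v\,\E[f\chi_x\chi_y\chi_z\chi_v].
\]
The terms with $x+y+z+v=0$ sum to $\E[f\sum_a\langle g_a\rangle_\phi^2]$, whose $\nu$-average is at most $\lambda(f)$.

Four distinct points with nonzero sum are affinely independent. For independent $\phi,\phi'\sim\nu$, the tensor $\E_\nu[\bar\phi_x\phi_y\bar\phi_z\phi_v]$ has squared norm $\E|\langle\phi|\phi'\rangle|^4\le\E|\langle\phi|\phi'\rangle|^2=2^{-n}$. By Cauchy--Schwarz and Eq.~\eqref{eq:level}, these terms contribute at most $2^{-n/2+O(s)}$.

The remaining terms have nonzero sum and a repeated point. For each of the six pairs of positions, the terms in which that pair coincides sum to a scalar of modulus at most one, times $M$ evaluated on two vectors from $\{\phi,\bar\phi\}$. This has modulus at most $\|M\phi\|$, because $M$ is real. Terms with three equal points are counted three times in this way. For each of the four triples of positions, they sum in modulus to at most $\sum_x|\phi_x|^3|(M\phi)_x|\le\|M\phi\|$. The remaining terms thus total at most $14\|M\phi\|$, and $\E_\nu\|M\phi\|\le2^{-n/2}\|M\|_F$.

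\emph{Part (c).} Fix $a\ne0$. By Parseval's identity, the $2^n$ cells with direction $\{0,a\}$ contribute $2^n\sum\hat f(X)^2$, summed over the nontrivial characters that are constant on those cells. These characters are products of the $\chi_x\chi_{x+a}$. Their matrices are therefore of the form $xa^T+ax^T$ or $xa^T+ax^T+aa^T$. A nonzero matrix of this form has rank at most two and contains $a$ in its column space, so it occurs for at most three values of $a$. Summing over $a$ and using Eq.~\eqref{eq:level} proves the claim.

\emph{Part (d).} Fix a test $w$, and let $Y(q)=\sum_aw(g_a(q))$. On a cell of order $d$, the terms with $a\in V$ contribute at most $2^d$. The others contribute at most $2\cdot2^{-(n-d)}\cdot2^n$ on average. Hence $\E_WY\le3\cdot2^d$. Each term in the expansion of $Y^j$ is constant on the cells with some direction of dimension at most $j$, so $\E Y^{j+1}\le3\cdot2^j\,\E Y^j$. It follows that $\E Y^j\le3^j2^{j^2/2}$. By Jensen's inequality,
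\[
\E[fY]\le\big(\E[fY^j]\big)^{1/j}\le3\cdot2^{s^2/j+j/2}.
\]
Taking $j=\lceil s\rceil$ completes the proof. \qed

\end{document}
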